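# A second-order lower bound on the width of simultaneous confidence bands for cumulative hazard

Claude

*Autonomous unpublished manuscript*

## Summary

Box calibration, proposed by Lin et al. (2026), widens the bootstrap band around the Nelson–Aalen estimator by an amount of order $1/n$. We ask whether some other band could do without this extra width. The setting is independent right censoring with positive risk probability at the end of the interval, exponential bootstrap weights, a level $1-\alpha\ge0.9$, and no smoothness assumption on the hazard. In a shrinking neighbourhood of any nonzero absolutely continuous cumulative hazard, we construct a prior under which every band satisfies
$$\text{coverage}\le1-\alpha+\kappa\,(\text{expected relative width}-1)+n^{-3/5+o(1)}.$$
Relative width is maximal width divided by the width of the box-calibrated band, and $\kappa>0$ is an explicit function of $\alpha$. The competing band may have any centre, be randomized and use the censoring distribution. Under this prior, the box-calibrated band and its rescalings by $1-\gamma n^{-1/2}$ attain the bound. In particular, every band as narrow as the grid-calibrated one undercovers by at least a multiple of $n^{-1/2}$ somewhere in the neighbourhood. The main tool is an Anderson inequality for sums of exponential variables, with an error of smaller order than their skewness.

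*Some key words:* Anderson inequality; Box calibration; Least favourable prior; Nelson–Aalen estimator; Right censoring; Second-order efficiency.

## 1. Introduction

A fixed-width band for a cumulative hazard is determined by a centre and a critical value. Lin et al. (2026) keep the Nelson–Aalen centre and change the critical value. In place of the usual bootstrap maximum over the event-time grid, they use a box-calibrated statistic that also looks between jumps. They prove that the two calibrations agree to first order, and find by simulation that the wider box band corrects most of the undercoverage of the grid band. This leaves open whether the extra width is needed. A band centred at an interpolated, smoothed or shrunken estimator might cover as well and be narrower.

Existing optimality theory does not decide the matter. The asymptotic minimax theorems of Dvoretzky et al. (1956) and, under censoring, Wellner (1982) are first-order statements, while box and grid widths differ by a factor $1+O(n^{-1/2})$. The second-order theory of Golubev & Levit (1996) concerns quadratic loss and smooth distribution functions. The closest results are for uncensored data. Friedman et al. (1988) characterized the best invariant estimator under Kolmogorov–Smirnov loss, Yu & Phadia (1992) proved it minimax, and Frey (2008) used convexity to compute optimal distribution-free bands. These results are global and rely on a distribution-free structure that censoring destroys.

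There are two obstacles to a lower bound at the required precision. The first is the *information in the event times*, since a competitor may use their values to guess how the cumulative hazard rises between events. We remove this information with a prior built from the random sequences of Gravin et al. (2023). Covering the true curve then requires fitting a random walk with exponential steps into a sequence of boxes. Posterior and fiducial readings of exponential weights are due to Lo (1993) and Cui & Hannig (2019). The point here is that the box constraint binds every competitor.

The second obstacle is the *choice of centre*. For a Gaussian posterior, the inequality of Anderson (1955) shows that the mean is the best centre. Our posterior has skewness of order $n^{-1/2}$, the same order as the effect of box calibration on coverage, and a competitor has of the order of $n$ free coordinates with which to exploit it. We prove that recentring gains at most $n^{-3/5}$, up to logarithms.

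For exponential weights and $\alpha\le0.1$, these two steps give the best trade-off between coverage and relative width under the prior, to order $n^{-1/2}$. Box calibration attains it. Hence no band can save a fixed fraction of the box correction and keep the same coverage throughout the neighbourhood. To our knowledge, this is the first lower bound of this precision for bands under censoring.

Section 2 fixes the model and the class of competitors. Section 3 constructs the prior, Section 4 states the recentring inequality, and Section 5 gives the lower bound. Section 6 discusses its scope. The proofs form the Supplementary Material, which follows the discussion.

## 2. Random censorship model

Let the event time $T$ and the censoring time $C$ be positive and independent. The law of $C$ is fixed throughout and satisfies $\mathsf P(C\ge\tau)>0$. Fix an absolutely continuous cumulative hazard $H_0$ with $0<H_0(\tau)<\infty$, and put
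$$\sigma^2=\int_0^\tau\frac{e^{H_0(t)}\,dH_0(t)}{\mathsf P(C\ge t)}.$$
Let $\|\cdot\|$ be the uniform norm on $[0,\tau]$. Let $\mathcal H_n$ be the set of absolutely continuous cumulative hazards $H$ with $\|H-H_0\|\le1/\log n$. The data are $n$ independent copies of $(T\wedge C,1\{T\le C\})$, with law $\mathsf P_H$ when $T$ has cumulative hazard $H$.

Write $E_1<\dots<E_m$ for the observed event times in $[0,\tau]$, set $E_0=0$, and let $R_j$ be the number at risk at $E_j$. The Nelson–Aalen estimator $\widehat H$ jumps by $1/R_j$ at $E_j$. Given the data, its bootstrap version $\widehat H^*$ has independent jumps. They are $\mathrm{Beta}(1,R_j-1)$ for the exchangeable bootstrap with exponential weights, and exponential with mean $1/R_j$ for the wild bootstrap with exponential weights. Our results hold for either scheme.

The two discrepancies of Lin et al. (2026) are
$$\Delta_{\rm grid}=\max_{j\le m}|\widehat H^*(E_j)-\widehat H(E_j)|,$$
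$$\Delta_{\rm box}=\max_{j\le m}\max\{\widehat H(E_j)-\widehat H^*(E_j),\ \widehat H^*(E_j)-\widehat H(E_{j-1})\}\vee\{H^*_\tau-\widehat H(E_m)\}.$$
Here $H_\tau^*$ is any measurable choice between $\widehat H^*(E_m)$ and the value of $\widehat H^*$ at the first observed event after $\tau$. It equals $\widehat H^*(E_m)$ if there is no such event. The conditional $(1-\alpha)$-quantiles are $\hat q_{\rm grid}$ and $\hat q_{\rm box}$, and $\mathcal B_{\rm box}$ is the band $\widehat H\pm\hat q_{\rm box}$.

A *band* $\mathcal B$ is any rule that produces a function $\hat c$ and a half-width $\hat w\ge0$ from the data and independent randomization, with $\hat w$ and each $\hat c(t)$ measurable. The rule may depend on $H_0$ and on the law of $C$. A band of varying width is included by taking $\hat w$ to be half its maximal width. Define
$$\mathrm{cov}_H(\mathcal B)=\mathsf P_H(\|\hat c-H\|\le\hat w),\qquad\Lambda=\min(\hat w/\hat q_{\rm box},2),$$
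using outer probability if necessary and setting $\Lambda=1$ when $\hat q_{\rm box}=0$. Capping the ratio at 2 only strengthens a lower bound on its expectation.

Let $F$ be the distribution function of $\sup_{t\le1}|W(t)|$ for a standard Brownian motion $W$, and put
$$F_V(w)=F(w/\sqrt V),\qquad z=F^{-1}(1-\alpha),\qquad\kappa=zF'(z).$$
For $\alpha=0.10$, $0.05$ and $0.01$, $\kappa$ is about $0.458$, $0.290$ and $0.087$.

We call a quantity *negligible* if it is $O(n^{-k})$ for every $k$. The symbol $\tilde O(x)$ denotes a quantity bounded in absolute value by $K(\log n)^Kx$, for some constant $K$, plus a negligible term.

## 3. A least favourable prior

This section deals with the first obstacle. We use the following known result.

**Lemma 1** (Gravin et al., 2023, Lemma 2.4). *For every integer $N_1$ and every $\eta'>0$, there are an integer $N_2$ and random integers $1\le x_1<\dots<x_{N_1}\le N_2$ such that any two subvectors of equal length have laws within total variation distance $\eta'$.*

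Put $M=\lceil(\log n)^4\rceil$ and $b=M/H_0(\tau)$. Choose $0=\tau_0<\dots<\tau_M\le\tau$ with $H_0(\tau_l)=l/b$, and an interval $J_l\subset(\tau_{l-1},\tau_l)$ for each $l$. Draw $H$ as follows, independently for $l=1,\dots,M$.

1. Draw an exponential variable $\theta_l$ with rate $b$.
2. Divide $J_l$ into $N_2$ equal pieces and, independently of $\theta_l$, select $N_1$ of them according to Lemma 1.
3. Let $H$ increase by $\theta_l/N_1$ across each selected piece, in such a way that $T$ has constant density on that piece.

Elsewhere on $[0,\tau]$ the function $H$ is flat, and after $\tau$ it has slope one.

Write $\Theta_l=\theta_1+\dots+\theta_l$. Monotonicity gives $\|H-H_0\|\le\max_l|\Theta_l-l/b|+1/b$. By the maximal form of Bernstein's inequality, $H\notin\mathcal H_n$ has negligible probability.

To describe the posterior, generate the sample from independent standard exponential variables $U_i$. If $U_i\le\Theta_M$, place $T_i$ uniformly on the piece over which $H$ crosses the level $U_i$. Otherwise let $T_i-\tau$ be a fresh standard exponential variable. Let $l(i)$ be the number of intervals $J_l$ to the left of $C_i$. Unless $C_i\in\bigcup_lJ_l$, subject $i$ has an observed event in $[0,\tau]$ exactly when $U_i\le\Theta_{l(i)}$. Let $S_1<\dots<S_m$ be the values $U_i$ that satisfy this inequality. The *pattern* $\mathcal P$ consists of all the $C_i$ and the labelled order of the $S_j$ and $\Theta_l$.

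On the hazard scale, the $\Theta_l$ arrive at rate $b$. Subject $i$ carries a rate-one clock that runs until it rings or until $\Theta_{l(i)}$. Given $\mathcal P$, lack of memory shows that the successive spacings of $\{0\}\cup\{S_j\}\cup\{\Theta_l\}$ are independent and exponential, with rate $b$ plus the number of running clocks. Just before $S_j$ that number is $R_j$. Hence
$$S_j=S_j'+D_j,\qquad S_j'=\sum_{i\le j}\frac{\xi_i}{R_i+b},\tag{1}$$
where $D_j$ is the sum of the earlier spacings that end at some $\Theta_l$. Given $\mathcal P$, the $\xi_j$ are independent standard exponential variables, independent of $(D_j)$.

**Proposition 1.** *Fix $n$ and $\eta>0$. The intervals $J_l$ and the law in Lemma 1 can be chosen so that the following holds for every band. On an extension of the probability space there is a vector $(c_1,\dots,c_m,w)$, conditionally independent of $(\xi_j)$ given $\mathcal P$, such that outside an event of probability at most $\eta$:*

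(a) *$m$ and the $R_j$ in (1) equal their observed values, $|H(E_j)-S_j|\le\eta$ for all $j$, and $w=\hat w$;*

(b) *if the band covers $H$, then*
$$c_j-w-\eta\le S'_{j-1},\qquad S'_j\le c_j+w+\eta\qquad(j=1,\dots,m).\tag{2}$$

The same number $c_j$ must serve both ends of the $j$th step. With $c_j=\widehat H(E_{j-1})$, this is the geometry of $\Delta_{\rm box}$.

## 4. Recentring the boxes

We turn to the second obstacle, the maximization of the probability of (2) over the centres.

**Condition 1.** For a constant $A$, we have $n/A\le m\le n$ and $A^{-1}n^{-1/2}\le a_1\le\dots\le a_m\le An^{-1/2}$.

For independent standard exponential $\xi_i$, put
$$X_j=\sum_{i\le j}a_i(\xi_i-1),\qquad t_j=\sum_{i\le j}a_i^2,\qquad V=t_m.$$
For $c\in\mathbb R^m$ and $\lambda\in[0,1]$, define
$$P_\lambda(c,w)=\mathsf P(X_{j-1}\ge c_j-w,\ X_j+\lambda a_j\le c_j+w\ \text{ for }j=1,\dots,m).$$
Box calibration corresponds to $\lambda=1$ and grid calibration to $\lambda=0$.

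**Theorem 1.** *Assume Condition 1. The following hold uniformly in the $a_j$, in $\lambda\in[0,1]$ and in $w$ in a compact subset of $(0,\infty)$.*

(a) $\sup_cP_\lambda(c,w)\le P_\lambda(0,w)+\tilde O(n^{-3/5})$.

(b) *If $|c_1|+\sum_{j>1}|c_j-c_{j-1}|=\tilde O(n^{-1/2})$, then $P_\lambda(c,w)\ge P_\lambda(0,w)-\tilde O(n^{-3/4})$.*

(c) *At $c=0$,*
$$P_\lambda=F_V(w)+\tilde O(n^{-1/2}),\qquad\partial_wP_\lambda=F_V'(w)+\tilde O(n^{-1/2}),\qquad-\partial_\lambda P_\lambda\ge\tfrac12a_1F_V'(w)-\tilde O(n^{-1}).$$

*Remark 1.* Strong approximation followed by Anderson's inequality gives (a) only with error $n^{-1/2}\log n$, which exceeds the effect of the whole box correction. The improvement comes from a cancellation. The density of touching a barrier is the product of a forward and a backward factor, each proportional to a mean ladder height. These means are $1$ and $1/2$ at the upper barrier, and $1/2$ and $1$ at the lower barrier. The two products agree, so the gradient in $c$ nearly vanishes at zero.

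## 5. A lower bound on band width

For a prior $\Pi$, write $\mathrm{cov}_\Pi$ and $\mathsf E_\Pi$ for coverage and expectation when $H$ is drawn from $\Pi$.

**Theorem 2.** *Assume the model of Section 2 and let $0<\alpha\le0.1$. For all large $n$ there is a prior $\Pi_n$ on $\mathcal H_n$ with the following properties.*

(a) *Uniformly over all bands $\mathcal B$,*
$$\mathrm{cov}_{\Pi_n}(\mathcal B)\le1-\alpha+\kappa(\mathsf E_{\Pi_n}\Lambda-1)+\tilde O(n^{-3/5}).\tag{3}$$

(b) *For each fixed $\gamma\in\mathbb R$, the band $\widehat H\pm(1-\gamma n^{-1/2})\hat q_{\rm box}$ attains (3): its coverage under $\Pi_n$ is*
$$1-\alpha-\kappa\gamma n^{-1/2}+\tilde O(n^{-3/5}).$$

The consequences can be stated without reference to the prior.

**Corollary 1.** *Under the assumptions of Theorem 2, let $\mathcal B_n$ be bands and let $\delta_n\ge0$.*

(a) *Suppose that $\mathrm{cov}_H(\mathcal B_n)\ge1-\alpha-\delta_n$ for all $H\in\mathcal H_n$, or that $\mathrm{cov}_H(\mathcal B_n)\ge\mathrm{cov}_H(\mathcal B_{\rm box})-\delta_n$ for all $H\in\mathcal H_n$. Then*
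$$\sup_{H\in\mathcal H_n}\mathsf E_H\Lambda\ge1-\delta_n/\kappa-\tilde O(n^{-3/5}).$$

(b) *If the half-width of $\mathcal B_n$ never exceeds $\hat q_{\rm grid}$, then, whatever its centre,*
$$\inf_{H\in\mathcal H_n}\mathrm{cov}_H(\mathcal B_n)\le1-\alpha-\Big\{\frac{\kappa}{2z\sigma}-o(1)\Big\}n^{-1/2}.$$

*Remark 2.* The proof shows that, under $\Pi_n$, box calibration adds at least $\{1/2-o(1)\}/n$ to the half-width with probability tending to one. By (a), a band that covers at least as well as $\mathcal B_{\rm box}$ throughout $\mathcal H_n$ can undercut its half-width uniformly by at most $\tilde O(n^{-11/10})$.

## 6. Discussion

Lin et al. (2026) motivate box calibration by the mismatch between a step estimator and a continuous target. Theorem 2 shows that, in their model, changing the estimator does not remove the cost of this mismatch. The data need not reveal where the cumulative hazard rises between two events, and box calibration is the second-order price of that uncertainty.

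The result has three limits. First, the least favourable hazards are very irregular, as absolute continuity permits, and the bound says nothing about classes of smooth hazards or about a single fixed hazard. Second, attainment in Theorem 2(b) is on average over $\Pi_n$. We do not prove that the coverage error of $\mathcal B_{\rm box}$ is $o(n^{-1/2})$ at each $H$, and the comparison with $\mathcal B_{\rm box}$ in Corollary 1(a) does not need this. Third, the criterion is maximal width, so bands of smaller area are not excluded.

We do not expect the exponent $3/5$ to be sharp. Finding the best exponent would identify the order at which recentring first helps.

# Supplementary material

## S1. Brownian framework

Throughout, $\varepsilon=n^{-1/2}$, $n$ is large, and $K$ denotes constants that may change from line to line. Condition 1 is in force in Sections S1 and S2. Thus $V$ lies in a compact subset of $(0,\infty)$, as does $w$ unless stated otherwise.

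Identify $c\in\mathbb R^m$ with the function equal to $c_j$ on $(t_{j-1},t_j]$, and put
$$Q(c,w)=\mathsf P\{|W(t)-c(t)|\le w,\ 0<t\le V\}.$$
Both $P_\lambda$ and $Q$ are log-concave in $c$ (Prékopa, 1973). By symmetry, $Q(c,w)\le Q(0,w)=F_V(w)$.

We use two solutions of $\partial_s\psi=\frac12\partial_x^2\psi$ on the real line, both even in $x$ and odd about $\pm w$. The solution $u$ starts from the square wave that equals one on $(-w,w)$. The solution $p$ starts from $\sum_k(-1)^k\delta_{2kw}$. On $[-w,w]$ they are, respectively, the survival probability from $x$ and the density from $0$ of Brownian motion killed at $\pm w$. Write $v_\psi(s)=-\partial_x\psi(s,w)$. The following bounds are standard consequences of the image series, for $0<s\le V$:
$$|\partial_x^ku|\le Ks^{-k/2}\quad(k\le3),\qquad\int_{-2w}^{2w}|\partial_x^3u|\,dx\le K/s,\tag{S1}$$
and, for $w/2\le|x|\le w$,
$$u(s,x)\ge\frac{w-|x|}K,\qquad\frac{w-|x|}Ke^{-w^2/(2s)}\le p(s,x)\le K(w-|x|).\tag{S2}$$
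The exit time from $[-w,w]$ has density $v_p$. Enlarging the interval and using the strong Markov property at that time gives
$$F_V'(w)=\int_0^Vv_p(t)v_u(V-t)\,dt.\tag{S3}$$

By Komlós et al. (1976), the first $n$ partial sums of $\xi_i-1$ can be coupled with standard Gaussian partial sums so that the largest difference exceeds $K\log n+x$ with probability at most $Ke^{-x/K}$. Sum by parts, using the monotonicity of $a_j$. Outside an event of negligible probability, $X_{j-1}$, $X_j$ and $X_j+\lambda a_j$ are then within $\varepsilon'=K\varepsilon(\log n)^2$ of $W(t)$, for all $j$ and all $t\in[t_{j-1},t_j]$. Hence, up to negligible terms and for all $c$ and all $w\ge0$,
$$Q(c,w-\varepsilon')\le P_\lambda(c,w)\le Q(c,w+\varepsilon').\tag{S4}$$
The same coupling and the upper bound in (S2) show that, for each $j$ and any $h=\tilde O(\varepsilon)$,
$$\mathsf P\big(\max_i|X_i|\le w+h,\ |X_j|\ge w-h\big)=\tilde O(\varepsilon^2).\tag{S5}$$

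**Lemma S1.** (a) *For $0<t\le V$ and $\delta=\min\{|c(t)|,w\}$,*
$$Q(0,w)-Q(c,w)\ge K^{-1}\delta^5e^{-w^2/(2t)}.$$

(b) *If $\delta=|c_1|+\sum_{j>1}|c_j-c_{j-1}|$, then $Q(0,w)-Q(c,w)\le K\delta^2$.*

*Proof.* (a) By symmetry assume $c(t)\ge\delta>0$. It suffices to impose the constraints at finitely many times, including $t$, and then pass to the limit. Let $\mathcal A_c$ and $\mathcal A_0$ be the resulting convex sets of paths, with probabilities $Q_c$ and $Q_0$.

Suppose that $B$ and $B'$ are convex and that $|x(t)+x'(t)|\ge d$ for all $x\in B$ and $x'\in B'$. The Prékopa–Leindler inequality and the parallelogram law for the Gaussian exponent give, as in Maurey (1991),
$$\mathsf P\{W\in(B-B')/2\}\ge\{\mathsf P(W\in B)\mathsf P(W\in B')\}^{1/2}e^{d^2/(8t)}.\tag{S6}$$

By (S2), each of the two sets $\mathcal A_0\cap\{\pm x(t)>w-\delta/2\}$ has probability at least $\mu=K^{-1}\delta^3e^{-w^2/(2t)}$. If $Q_c\le Q_0-\mu$, we are done. Otherwise $Q_c>\mu$. Cut $\mathcal A_c$ at levels $y_0<y_1$ of $x(t)$ into lower, middle and upper parts $B_-,B_0,B_+$, with probabilities $\mu/2$, $Q_c-\mu$ and $\mu/2$. Put $y=(y_1-y_0)/2$. The sets
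$$(B_+-B_-)/2,\qquad(B_0-B_0)/2,\qquad(B_--B_+)/2$$
lie in $\mathcal A_0$, and in $\{x(t)\ge y\}$, $\{|x(t)|\le y\}$ and $\{x(t)\le-y\}$ respectively.

By (S6) with $d=0$, the middle set has probability at least $Q_c-\mu>Q_0-2\mu$. This forces $y>w-\delta/2$. On $\mathcal A_c$ we have $x(t)\ge\delta-w$, so $y_1=y_0+2y>w$. Therefore (S6) applies to $B_+$ and $B_-$ with $d=\delta$. Adding the three probabilities gives
$$Q_0\ge Q_c-\mu+\mu e^{\delta^2/(8t)}\ge Q_c+\mu\delta^2/(8V).$$

(b) The function $c$ is a convex combination of functions $\pm\delta1_{(s,V]}$. By log-concavity it suffices to treat one of these. Set $p$ and $u$ to zero outside $[-w,w]$. By symmetry,
$$Q(\pm\delta1_{(s,V]},w)-Q(0,w)=\frac12\int p(s,x)\{u(V-s,x+\delta)+u(V-s,x-\delta)-2u(V-s,x)\}\,dx.$$
If $s\le V/2$, then $u(V-s,\cdot)$ has bounded second derivative apart from convex kinks at $\pm w$. The second difference is therefore at least $-K\delta^2$. If $s>V/2$, move the second difference onto $p(s,\cdot)$, which has the same property. ∎

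## S2. Densities at the barriers

We compare the walk with a solution of the heat equation and correct for the overshoot, in the tradition of Siegmund (1979) and Keener (2013). The correlation argument for the tail bound in the next lemma follows Denisov et al. (2018).

**Lemma S2.** *Let $\varepsilon/A\le b_k\le A\varepsilon$ and $|h_k|\le A\varepsilon$ for $k\ge0$, with $h_0=0$. For a fixed sign, put $Z_k=\pm\sum_{i=1}^kb_i(\xi_i-1)$ and $\nu=\min\{k\ge1:Z_k>h_k\}$. Then $\mathsf P(\nu>k)\le K(k+1)^{-1/2}$, the variable $|Z_\nu|/\varepsilon$ has a uniformly exponential tail, and*
$$|\mathsf EZ_\nu-\mu_\pm b_0|\le K\sum_{k\ge1}k^{-1/2}(|b_k-b_{k-1}|+|h_k-h_{k-1}|),\qquad\mu_+=1,\quad\mu_-=\tfrac12.$$

*Proof.* For the minus sign, $|Z_\nu|\le K\varepsilon$. For the plus sign, given the past and $\nu=k$, the variable $Z_\nu$ equals $\max(h_k,Z_{k-1}-b_k)$ plus $b_k$ times a standard exponential variable. This gives the exponential tail.

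Optional stopping yields $\mathsf E(-Z_k;\nu>k)\le K\varepsilon$. Since $Z_k\le A\varepsilon$ on $\{\nu>k\}$, also $\mathsf E\{(-Z_k)_+;\nu>k\}\le K\varepsilon$. Both $(-Z_k)_+$ and $1\{\nu>k\}$ decrease in the increments of $Z$. Harris's inequality therefore gives $\mathsf P(\nu>k)\,\mathsf E(-Z_k)_+\le K\varepsilon$. Comparing second and fourth moments shows that $\mathsf E(-Z_k)_+\ge\varepsilon\sqrt k/K$, which proves the bound on $\mathsf P(\nu>k)$.

For the mean, define $\rho(y)=-y$ for $y<0$. For $y\ge0$, put $\rho(y)=1$ for the plus sign, and let $\rho$ solve $\rho(y)=\int_{y-1}^y\rho$ for the minus sign. Then $\rho(0)=\mu_\pm$ and $0\le\rho\le1$ on $[0,\infty)$. Put $\bar\rho(y)=\mathsf E\rho\{y\mp(\xi_1-1)\}$. We claim that $\bar\rho=\rho$ on $[0,\infty)$, and that $\bar\rho$, $\bar\rho'$ and $y\bar\rho'(y)$ are bounded on $[-2A^2,\infty)$.

For the plus sign, $\bar\rho(y)=\max(1,-y)$ and the claim is clear. For the minus sign, $\rho'(y)=\rho(y)-\rho(y-1)$ for almost all $y>0$. Multiplying by $e^{-y}$ and integrating to infinity gives $\bar\rho=\rho$ on $[0,\infty)$. For $y>1$ we have $\rho'(y)=\int_0^1\rho'(y-x)\,dx$, while the defining equation gives $\int_0^1(1-x)\rho'(y-x)\,dx=0$. Hence $\rho'(y)=\int_0^1x\rho'(y-x)\,dx$, and $\rho'$ decays geometrically. Finally, $\bar\rho'(y)=\bar\rho(y)-\rho(y-1)$ is locally bounded. This proves the claim.

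Let $Y_k=h_k+b_k\rho\{(h_k-Z_k)/b_k\}$, so that $Y_0=\mu_\pm b_0$ and $Y_\nu=Z_\nu$. On $\{\nu\ge k\}$, consider the map
$$(h,\beta)\mapsto h+\beta\bar\rho\{(h-Z_{k-1})/\beta\}.$$
At $(h_{k-1},b_{k-1})$ it equals $Y_{k-1}$, and at $(h_k,b_k)$ it equals the conditional mean of $Y_k$. By the claim it is Lipschitz with a uniform constant. Sum over $k$ and use the bound on $\mathsf P(\nu\ge k)$. Passage to the limit is justified by $|Y_{k\wedge\nu}|\le K\varepsilon+|Z_\nu|$. ∎

Put $I_j=[-w,w-\lambda a_j]$. Let $p_j$ be the density of $X_j$ restricted to the event $\{X_i\in I_i,\ 1\le i<j\}$. For $j<m$, let $u_j(x)$ be the probability, given $X_j=x$, that $X_i\in I_i$ for $j<i<m$ and $X_m\le w-\lambda a_m$. Set $u_m=1$, $g_0^-=0$ and
$$g_j^+=(p_ju_j)(w-\lambda a_j),\qquad g_j^-=(p_ju_j)(-w).$$
These are integrals of the joint density over the faces of the constraint set. That density is bounded, and it is continuous off the hyperplanes $\{\xi_i=0\}$, which meet each face in a null set. Thus $P_\lambda$ is continuously differentiable in the barrier positions near $c=0$, and at $c=0$
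$$\partial_{c_j}P_\lambda=g_j^+-g_{j-1}^-,\qquad\partial_wP_\lambda=\sum_{j=1}^m(g_j^++g_{j-1}^-),\qquad-\partial_\lambda P_\lambda=\sum_{j=1}^ma_jg_j^+.\tag{S7}$$

Define
$$\omega_j=e^{-w^2/(9t_j)},\qquad r_j=\sum_{i<m}\frac{a_{i+1}-a_i}{(1+|i-j|)^{1/2}},\qquad\beta_j=\frac\varepsilon{m-j+1}+\frac{r_j}{(m-j+1)^{1/2}}.$$
We have $r_j\le A\varepsilon$. Since $\sum_j(1+|i-j|)^{-1/2}(m-j+1)^{-1/2}\le K\log n$, we also have $\sum_j\beta_j=\tilde O(\varepsilon)$.

**Lemma S3.** *Let $G_j=\frac12a_j^2v_p(t_j)v_u(V-t_j)$. Then $g_j^\pm=G_j+\tilde O(\omega_j\beta_j)$ for $1\le j<m$, and $g_m^+=\tilde O(\varepsilon)$.*

*Proof.* Put $j_0=\lceil n/(\log n)^2\rceil$. By Bernstein's inequality, the walk has negligible probability of moving a fixed distance in $3j_0$ steps. Each step has density at most $K/\varepsilon$, with an exponential tail. Hence $g_j^\pm$ is negligible for $j\le3j_0$, and so is $G_j$.

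Let $j>3j_0$ and $N=m-j$. We show that, at either endpoint $x_0$ of $I_j$,
$$u_j(x_0)=\mu\,a_jv_u(V-t_j)+\tilde O\{N^{-1}+r_j/(\varepsilon\sqrt N)\}\qquad(j<m),\tag{S8}$$
$$p_j(x_0)=\mu'a_jv_p(t_j)+\tilde O\{\omega_j(\varepsilon^2+r_j)\}\qquad(j\le m),\tag{S9}$$
where $(\mu,\mu')=(1,\frac12)$ at the upper endpoint and $(\frac12,1)$ at the lower. The leading terms are $O(N^{-1/2})$ and $\tilde O(\varepsilon\omega_j)$. Multiplying the two estimates then proves the lemma.

*A common identity.* Run a walk $x_k$ from $x_0$, with the following specification.

| | For (S8) | For (S9) |
|---|---|---|
| $k$th step | $a_{j+k}(\xi_k-1)$ | $-a_{j-k+1}(\xi_k-1)$ |
| Interval at step $k$ | $I_{j+k}$ | $I_{j-k}$ |
| Horizon $k_0$ | $N-1$ | $j-j_0$ |
| Remaining variance $s_k$ | $V-t_{j+k}$ | $t_{j-k}$ |
| Terminal function $f$ | $u_{m-1}$ | $p_{j_0}$ |
| Heat solution $\psi$ | $u$ | $p$ |

Continue the walk beyond $k_0$ with its last step law and interval. Let $\nu'$ be its first exit time, and let $\nu\ge\nu'$ be its first passage beyond the barrier from which it started. The left side of (S8) or (S9) equals $\mathsf E\{f(x_{k_0});\nu'>k_0\}$. In the second case this follows by iterating the convolution formula for $p_j$. Telescoping writes this expectation as $\Sigma_1+\Sigma_2+\Sigma_3$, where
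$$\begin{aligned}
\Sigma_1&=\psi(s_0,x_0)-\mathsf E\{\psi(s_{\nu'},x_{\nu'});\nu'\le k_0\},\\
\Sigma_2&=\sum_{k<k_0}\mathsf E\{\chi_k(x_k);\nu'>k\},\\
\Sigma_3&=\mathsf E\{f(x_{k_0})-\psi(s_{k_0},x_{k_0});\nu'>k_0\},
\end{aligned}$$
and $\chi_k(x)=\mathsf E\{\psi(s_{k+1},x_{k+1})\mid x_k=x\}-\psi(s_k,x)$. A Gaussian step of the same variance would give $\chi_k=0$. Taylor's formula with integral remainder therefore yields
$$|\chi_k(x)|\le K\varepsilon^3\int|\partial_x^3\psi(s_{k+1},x+\varepsilon y)|\,e^{-|y|/K}dy.\tag{S10}$$

Put $y_k=w-x_k$ for a start at the upper endpoint, and $y_k=w+x_k$ for a start at the lower. Lemma S2 applies to $Z_k=y_0-y_k$ with $b_0=a_j$. At the upper endpoint the sign is plus in the first column and minus in the second. At the lower endpoint the signs are reversed. Thus $y_0-\mathsf Ey_\nu$ equals $\mu a_j+O(r_j)$ in the first column and $\mu'a_j+O(r_j)$ in the second. It remains to compare $\Sigma_1$ with $v_\psi(s_0)(y_0-\mathsf Ey_\nu)$ and to bound $\Sigma_2$ and $\Sigma_3$.

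We use four facts.

1. By oddness, $\psi(s,x_k)=v_\psi(s)y_k+O(|y_k|^3\sup|\partial_x^3\psi|)$, where the supremum is between $x_k$ and the relevant point $\pm w$. Also $v_\psi'(s)=-\frac12\partial_x^3\psi(s,w)$.
2. Exit positions are within $\tilde O(\varepsilon)$ of $\pm w$, apart from a negligible contribution to expectations.
3. By Lemma S2, $\mathsf E(\nu;\nu\le k)\le K\sqrt k$.
4. Crossing the interval takes more than $j_0$ steps, apart from a negligible probability. Hence $\mathsf P(\nu'<\nu)=\tilde O(\varepsilon)$.

*Proof of (S8).* The claim is trivial for $N<4$, so let $N\ge4$. Here $s_k$ is of order $\varepsilon^2(N-k)$. On $\{\nu'>k\}$, the variable $x_k$ has density at most
$$K/(\varepsilon k).\tag{S11}$$
Indeed, survival through the first half of the steps has probability $O(k^{-1/2})$. The sum of the remaining steps is log-concave, so its density is at most the reciprocal of its standard deviation.

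By (S1) and (S10), $\sup|\chi_k|\le K(N-k)^{-3/2}$ and $\int_{-w}^w|\chi_k|\le K\varepsilon/(N-k)$. Use the first bound with Lemma S2 for $k\le N/2$, and the second with (S11) for $k>N/2$. This gives $\Sigma_2=\tilde O(1/N)$. Both $u_{m-1}$ and $u(a_m^2,\cdot)$ are within $K\varepsilon$ of the constant one in $L^1[-w,w]$. Hence $\Sigma_3=O(1/N)$ by (S11).

For $\Sigma_1$, let $\Omega=\{\nu'=\nu\le N/2\}$. Then $\mathsf P(\Omega^c)=\tilde O(N^{-1/2})$. On $\Omega$, fact 1 gives
$$\psi(s_\nu,x_\nu)-v_u(s_0)y_\nu=\tilde O(\nu N^{-3/2}),$$
which contributes $\tilde O(1/N)$ by fact 3. Also $\psi(s_0,x_0)-v_u(s_0)y_0=O(N^{-3/2})$. Off $\Omega$, the term $v_u(s_0)y_\nu$ and the values of $\psi$ at exits with $\nu'\le N/2$ are $\tilde O(N^{-1/2})$. They too contribute $\tilde O(1/N)$.

Group the remaining exits, with $N/2<\nu'\le N-1$, into dyadic ranges $l\le N-\nu'<2l$. In such a range, $\psi(s_{\nu'},x_{\nu'})=\tilde O(l^{-1/2})$ by (S1). Apart from a negligible probability, an exit in the range requires the walk to be within $\tilde O(\varepsilon\sqrt l)$ of $\pm w$ at its beginning. By (S11) this has probability $\tilde O(\sqrt l/N)$. Each of the $O(\log n)$ ranges contributes $\tilde O(1/N)$, and (S8) follows.

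*Proof of (S9).* Now $t_{j_0}\le s_k\le t_j$, and $t_{j_0}$ is of order $(\log n)^{-2}$. By the image series, $p$ and its first three $x$-derivatives are $\tilde O(1)$ everywhere. They are $\tilde O(\omega_j)$ for $0.48w\le|x|\le1.52w$, because $0.48^2/2>1/9$.

Let $\mathcal A$ be the event that $|x_k|<w/2$ for some $k\le k_0$ with $k<\nu$. Apart from a negligible probability, $\mathcal A$ requires $\nu>j_0$ and a displacement of at least $0.49w$ after step $j_0$. These two events are independent. Lemma S2 and the maximal Bernstein inequality give $\mathsf P(\mathcal A)=\tilde O(\varepsilon\omega_j)$. By (S10),
$$\Sigma_2=\tilde O\Big\{\varepsilon^3\omega_j\sum_{k\le n}(k+1)^{-1/2}+n\varepsilon^3\mathsf P(\mathcal A)\Big\}=\tilde O(\varepsilon^2\omega_j).$$

On $[-w,w]$, the function $p_{j_0}$ differs negligibly from the density of $X_{j_0}$, and $p(t_{j_0},\cdot)$ differs negligibly from the $N(0,t_{j_0})$ density. These two densities differ by at most $K/(\varepsilon j_0)=\tilde O(\varepsilon)$. This is the usual local limit bound from Fourier inversion, since the weights are comparable and the characteristic function of $\xi_1$ has modulus $(1+x^2)^{-1/2}$. Both densities are negligible for $|x|\ge w/2$. Hence $\Sigma_3=\tilde O\{\varepsilon\mathsf P(\mathcal A)\}=\tilde O(\varepsilon^2\omega_j)$.

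For $\Sigma_1$, let $\Omega=\{\nu'=\nu\le k_0\}$. Since $k_0\ge j_0$, we have $\mathsf P(\Omega^c)=\tilde O(\varepsilon)$. On $\Omega$,
$$\psi(s_\nu,x_\nu)-v_p(s_0)y_\nu=\tilde O(\nu\varepsilon^3\omega_j),$$
and the corresponding difference at time zero is $\tilde O(\varepsilon^3\omega_j)$. Off $\Omega$, the exit value of $\psi$ and the term $v_p(s_0)y_\nu$ are $\tilde O(\varepsilon\omega_j)$. By fact 3, the total error is $\tilde O(\varepsilon^2\omega_j)$. This proves (S9). ∎

## S3. Proofs

### S3.1. Proof of Proposition 1

Since $C$ has at most countably many atoms, we can choose the $J_l$ so that some $C_i$ falls in $\bigcup_lJ_l$ with probability at most $\eta/5$. Choose $B$ with $\mathsf P(\Theta_M>B)\le\eta/5$. Truncate $\hat c$ to $[0,B]$, which preserves coverage when $\Theta_M\le B$. Next choose an integer $\ell$ and $\eta'>0$ such that
$$M\eta'\le\eta/5,\qquad n(2B^2/\ell+4B^2\eta')/(\eta/2)^2\le\eta/5.$$

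The $k$th selected piece of $J_l$ corresponds to the hazard range $\Theta_{l-1}+(\theta_l/N_1)(k-1,k]$. Let $(S_j^-,S_j)$ be the spacing that ends at $S_j$, so that $S_j^-=S'_{j-1}+D_j$. The law of the spacings does not depend on $N_1$. Choose $N_1$ so large that $(\ell+1)B/N_1\le\eta/2$ and, except with probability $\eta/5$, every $(S_j^-,S_j)$ contains at least $2\ell$ whole ranges. Apply Lemma 1 with $N_1$ and $\eta'$. None of these choices depends on the band.

Condition on $\Upsilon=\{(\theta_l),(U_i),(C_i)\}$, outside the three exceptional events above. The positions of the selected pieces are independent of $\Upsilon$. The observed events occupy distinct pieces, so the assertions in (a) about $m$, $R_j$ and $H(E_j)$ hold.

For each $j$, take the first $\ell$ and the last $\ell$ whole ranges in $(S_j^-,S_j)$. Call the left endpoints of the corresponding pieces *test times*. Let $c'_j$ and $c''_j$ be the averages of $\hat c$ over the first and the last group. Averaging the coverage inequalities over the two groups gives
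$$c_j'-\hat w\le S_j^-+\eta/2,\qquad c_j''+\hat w\ge S_j-\eta/2.\tag{S12}$$

We first show that $c_j'$ and $c_j''$ are close. Take two test times $t<t'$ for the same $j$, lying in $J_l$. The pieces containing $t$, $t'$ and the observed events in $J_l$ form a subvector of the selected pieces. Neither its length nor the places of $t$ and $t'$ in it depend on the pair. By Lemma 1, the values of $\mathsf E\{\hat c(t)\hat c(t')\mid\Upsilon\}$ for different pairs differ by at most $B^2\eta'$. Expanding the square gives
$$\mathsf E\{(c_j'-c_j'')^2\mid\Upsilon\}\le2B^2/\ell+4B^2\eta'.$$
Hence $|c_j'-c_j''|\le\eta/2$ for all $j$, except with probability $\eta/5$. In that case (S12) gives (2) with $c_j=c_j'-D_j$ and $w=\hat w$.

It remains to arrange conditional independence. Let $\mathcal I$ consist of the data, the randomization of the band and all test times. In each $J_l$, the pieces involved form a subvector in which every group of $2\ell$ test times is followed by one event. Its length and the roles of its entries are determined by $\mathcal P$. Moreover, $\mathcal I$ is a function of $\mathcal P$, these $M$ subvectors and independent noise.

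By Lemma 1, the law of $\mathcal I$ given $\Upsilon$ is therefore within $M\eta'$ of a law that depends only on $\mathcal P$. Couple $\mathcal I$ maximally with a variable $\mathcal I^\circ$ that has the latter law given $\Upsilon$, and compute $c_j'$ and $w$ from $\mathcal I^\circ$. Given $\mathcal P$, the pair $\{\mathcal I^\circ,(D_j)\}$ is independent of $(\xi_j)$. The five exceptional probabilities add to at most $\eta$. ∎

### S3.2. Proof of Theorem 1

(c) The first assertion follows from (S4). By (S1), and because $v_p$ and $v_p'$ are bounded, the Riemann sum $2\sum_{j<m}G_j$ differs from the integral (S3) by $O(\varepsilon)$. By Lemma S3, each of $\sum_jg_j^+$ and $\sum_jg_{j-1}^-$ equals $F_V'(w)/2+\tilde O(\varepsilon)$. Now use (S7) and $a_j\ge a_1$.

(a) The derivative bounds used in Lemma S3, together with $a_j-a_{j-1}\le2r_j$, give $G_j-G_{j-1}=\tilde O(\omega_j\beta_j)$ for $1<j<m$. Also $\omega_{j-1}\beta_{j-1}\le K\omega_j\beta_j$ and $\omega_m\beta_m\ge\varepsilon/K$. Hence (S7) and Lemma S3 yield
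$$\partial_{c_j}P_\lambda(0,w)=\tilde O(\omega_j\beta_j)\qquad(j=1,\dots,m).\tag{S13}$$

We need only consider $c$ with $P_\lambda(c,w)\ge P_\lambda(0,w)$. For such $c$, (S4) gives
$$Q(0,w+\varepsilon')-Q(c,w+\varepsilon')=\tilde O(\varepsilon).$$
In particular $Q(c,w+\varepsilon')$ is bounded away from zero, which forces $\max_j|c_j|\le K$. Apply Lemma S1(a) at $t_j$. Since $(w+\varepsilon')^2/10\le w^2/9$, we obtain $\omega_j|c_j|=\tilde O(\varepsilon^{1/5})$. Concavity of $\log P_\lambda$ and (S13) now give
$$\log\frac{P_\lambda(c,w)}{P_\lambda(0,w)}\le\frac{\sum_jc_j\,\partial_{c_j}P_\lambda(0,w)}{P_\lambda(0,w)}=\tilde O\Big(\varepsilon^{1/5}\sum_j\beta_j\Big)=\tilde O(\varepsilon^{6/5}).$$

(b) By (S4) and Lemma S1(b), $P_\lambda(\varepsilon^{-1/2}c,w)\ge P_\lambda(0,w)-\tilde O(\varepsilon)$. Log-concavity on the segment from $0$ to $\varepsilon^{-1/2}c$ gives
$$\log\frac{P_\lambda(c,w)}{P_\lambda(0,w)}\ge\varepsilon^{1/2}\log\frac{P_\lambda(\varepsilon^{-1/2}c,w)}{P_\lambda(0,w)}\ge-\tilde O(\varepsilon^{3/2}).\qquad∎$$

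### S3.3. Proof of Theorem 2

Take the prior of Proposition 1 with $\eta=e^{-n}$, and let $\Pi_n$ be its conditional law given $H\in\mathcal H_n$. Conditioning changes bounded expectations negligibly, so we work with the unconditioned prior.

By binomial concentration, there is a constant $A$ such that the following hold outside an event of negligible probability.

- We have $m\ge n/A$.
- At least $n/A$ clocks run until $\Theta_M$.
- At least $n/A$ subjects are at risk at the first observed event after $\tau$, if there is one.

For the last statement, there is no such event if $\mathsf P(C>\tau)=0$. Otherwise a positive fraction of the subjects satisfy $\tau<T_i\le C_i$, and all of them are at risk at that event.

The first two statements depend only on $\mathcal P$. They imply Condition 1 for $a_j=\sqrt n/(R_j+b)$. Let $w_\lambda$ solve $P_\lambda(0,w_\lambda)=1-\alpha$. By Theorem 1(c), it is well defined and equals $z\sqrt V+\tilde O(\varepsilon)$.

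*The bootstrap quantiles.* Using an independent copy of $(\xi_j)$, represent the bootstrap jumps as $B_j=1-\exp\{-\xi_j/(R_j-1)\}$ or $B_j=\xi_j/R_j$. The variables
$$\sqrt n(B_j-1/R_j)-a_j(\xi_j-1)$$
are independent, centred and bounded by $\tilde O(\varepsilon^3)(1+\xi_j^2)$. Truncation and Hoeffding's inequality show that all their partial sums are $\tilde O(\varepsilon^2)$, except with negligible probability. Also $\sqrt n/R_j=a_j+\tilde O(\varepsilon^3)$.

Up to a change of $\tilde O(\varepsilon^2)$ in $w$, the event $\{\sqrt n\Delta_{\rm box}\le w\}$ is thus the event defining $P_1(0,w)$ with two further constraints. These are $X_m\ge-w$ and $X_m+\tilde O(\varepsilon)\le w$. By (S5) they cost $\tilde O(\varepsilon^2)$. The same argument applies to $\Delta_{\rm grid}$ and $P_0$. Since $\partial_wP_\lambda$ is bounded above and away from zero,
$$\sqrt n\,\hat q_{\rm box}=w_1+\tilde O(\varepsilon^2),\qquad\sqrt n\,\hat q_{\rm grid}=w_0+\tilde O(\varepsilon^2).\tag{S14}$$

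*A tangent line.* Let $\phi$ be the standard normal density. The reflection series gives
$$F'(x)=4\sum_{k\ge0}(-1)^k(2k+1)\phi\{(2k+1)x\}.$$
For $x\ge1$, the differentiated series alternates with terms of decreasing size, because $27e^{-4}<1$. Hence $F''<0$ on $[1,\infty)$. For $\alpha\le0.1$ we have $z>1.95$, and so
$$\alpha\le4\phi(z)/z\le4z\{\phi(z)-3\phi(3z)\}\le\kappa\le4z\phi(z)<0.47.$$
On $[0,1]$, the tangent to $F$ at $z$ therefore exceeds $0.43$, whereas $F(1)<0.38$. Consequently
$$F(x)\le1-\alpha+\kappa(x/z-1)-(x-z)^2/K\qquad(0\le x\le3z).\tag{S15}$$

We claim that, for all $c$ and all $w\ge0$,
$$P_1(c,w)\le1-\alpha+\kappa\{\min(w/w_1,2)-1\}+\tilde O(\varepsilon^{6/5}).\tag{S16}$$
For $w\ge2w_1$ this holds because $\kappa\ge\alpha$. For $|w-w_1|\le\varepsilon^{1/3}$, parts (a) and (c) of Theorem 1 give
$$P_1(c,w)\le1-\alpha+F_V(w)-F_V(w_1)+\tilde O(\varepsilon^{6/5}).$$
The claim then follows from the concavity of $F_V$ near $w_1$ and from $w_1F_V'(w_1)=\kappa+\tilde O(\varepsilon)$. For the remaining $w$, (S4) gives $P_1(c,w)\le F_V(w)+\tilde O(\varepsilon)$. The quadratic term in (S15) is then at least $\varepsilon^{2/3}/K$, and it absorbs all errors of size $\tilde O(\varepsilon)$.

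*Proof of (a).* We have $\sqrt nS_j'=X_j+\sum_{i\le j}a_i$. Given $\mathcal P$ and the vector in Proposition 1, the event (2) therefore has probability $P_1\{\tilde c,\sqrt n(w+\eta)\}$, where $\tilde c_j=\sqrt nc_j-\sum_{i<j}a_i$. By Proposition 1(a) and (S14),
$$\min\{\sqrt n(w+\eta)/w_1,2\}=\Lambda+\tilde O(\varepsilon^2),$$
except with negligible probability. Apply (S16) and take expectations to obtain (3).

*Proof of (b).* By (1) and Proposition 1(a), up to negligible errors,
$$\sqrt n\{H(E_j)-\widehat H(E_j)\}=X_j+d_j,\qquad d_j=\sqrt nD_j+\sum_{i\le j}(a_i-\sqrt n/R_i).$$
Given $\mathcal P$, the vector $d$ is independent of $(X_j)$. All spacings are $\tilde O(1/n)$, except with negligible probability. Hence $d$ has total variation $\tilde O(\varepsilon)$, and $H(\tau)-H(E_m)=\tilde O(1/n)$. Moreover, $d_j-d_{j-1}=\tilde O(\varepsilon^3)$ for all but at most $M$ indices, and these indices are determined by $\mathcal P$.

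The band $\widehat H\pm w/\sqrt n$ covers $H$ exactly when
$$X_j+d_j\ge-w,\qquad X_j+d_j+\sqrt n/R_j\le w\qquad(j=1,\dots,m)$$
and $\sqrt n\{H(\tau)-\widehat H(E_m)\}\le w$, up to the same negligible errors. Compare this with the event defining $P_1(-d,w)$. After a change of $\tilde O(\varepsilon^2)$ in $w$, the two events can differ only if the event in (S5) occurs at one of at most $M+1$ indices determined by $\mathcal P$. This has probability $\tilde O(\varepsilon^2)$.

By (S14), the scaled half-width of the band in (b) is $(1-\gamma\varepsilon)w_1+\tilde O(\varepsilon^2)$. By Theorem 1, its coverage is therefore the expectation of
$$P_1\{0,(1-\gamma\varepsilon)w_1\}+\tilde O(\varepsilon^{6/5})=1-\alpha-\kappa\gamma\varepsilon+\tilde O(\varepsilon^{6/5}).\qquad∎$$

### S3.4. Proof of Corollary 1

(a) Average the hypothesis over $\Pi_n$. In the second case, use Theorem 2(b) with $\gamma=0$. In both cases $\mathrm{cov}_{\Pi_n}(\mathcal B_n)\ge1-\alpha-\delta_n-\tilde O(n^{-3/5})$. Now (3) gives the stated lower bound for $\mathsf E_{\Pi_n}\Lambda$, and hence for the supremum.

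(b) By Theorem 1(c) and implicit differentiation, $dw_\lambda/d\lambda\ge a_1/2-\tilde O(\varepsilon^2)$. Since $a_1\ge\sqrt n/(n+b)$, we obtain $w_1-w_0\ge\varepsilon/2-\tilde O(\varepsilon^2)$. By (S14), outside an event of negligible probability,
$$\Lambda\le1-\frac{\varepsilon}{2z\sqrt V}+\tilde O(\varepsilon^2).$$

Let $\bar N$ and $\bar Y$ be the averaged counting and at-risk processes. Then $V=\{1+o(1)\}\int_0^\tau\bar Y^{-2}\,d\bar N$. Uniformly over $\mathcal H_n$, both processes converge in probability, in the uniform norm, to their means under $H_0$. Both are monotone, so integration by parts gives $V\to\sigma^2$ in probability. Bounded convergence yields
$$\mathsf E_{\Pi_n}\Lambda\le1-\{1-o(1)\}\frac{\varepsilon}{2z\sigma}.$$
Insert this in (3), and bound the infimum over $\mathcal H_n$ by the average over $\Pi_n$. ∎
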